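# THE CONVERGENCE ORDER OF A LEVENBERG-MARQUARDT METHOD WITH MEMORY AND CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Ma proposed a Levenberg-Marquardt (LM) method with correction whose parameter averages $\|F\|^\delta$, $\delta\in[1,2]$, over a window of past iterates, and stated that it converges cubically. We determine how its order depends on the window. We assume positive weights, a Lipschitz Jacobian and a local error bound, and consider nonterminating runs that accumulate at a solution. If the largest window used infinitely often is $M\ge2$, every such run has Q-order at most $\rho$ and R-order at least $\rho$, where $\rho^{M+1}-\rho^M=3\delta$. In particular, none of these runs is Q-cubic. For $\delta=1$ we find the exact worst R-order for every average window up to half the maximal one. It is $(3\ell)^{1/\ell}$ when the average is $(\ell-1)/2$ with $\ell$ an integer, and periodic restarts attain it. We also show that, for a constant window $M\ge2$, no rational Krylov method with three equally damped solves per iteration has a dimension-independent order above $\rho$.

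**Key words:** *nonlinear equations, Levenberg-Marquardt method, nonmonotone parameter, correction step, local error bound condition, order of convergence*

**Mathematics Subject Classification:** *65H10, 65K05, 90C30*

## 1 Introduction

We consider the system of nonlinear equations

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, with Jacobian $J$ and nonempty solution set $X^*$. Norms are Euclidean. For iterates $x_k$ we write $F_k=F(x_k)$, $J_k=J(x_k)$ and $f_k=\|F_k\|$.

The Levenberg-Marquardt (LM) method takes the step $-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k$. Under a local error bound it converges quadratically for $\lambda_k=f_k^2$, as Yamashita and Fukushima [15] showed. Fan and Yuan [5] extended this to $\lambda_k=f_k^\delta$ with $\delta\in[1,2]$.

The factorized matrix can be reused in two ways. Fan [3, 4] added steps based on new function values, each of which raises the order by one. Fan and Zeng [6] added a correction step, which needs no new function value, and obtained the order $\min\{2,1+2\delta\}$. In all these results $\lambda_k$ is comparable to a power of the current residual.

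Huang and Ma [9] combined both kinds of step with a parameter that has memory:

$$\lambda_k=\mu_k\Lambda_k,\qquad \Lambda_k=\frac{\sum_{j=0}^{m(k)}\eta^jf_{k-j}^\delta}{\sum_{j=0}^{m(k)}\eta^j}. \tag{1.2}$$

The windows may be chosen freely, subject to the rule of Grippo, Lampariello and Lucidi [8]:

$$m(0)=0,\qquad 0\le m(k+1)\le\min\{m(k)+1,N\}. \tag{1.3}$$

The idea comes from trust region methods, where past residuals can enter the radius without loss of quadratic convergence [2]. Theorem 4.5 of [9] asserts cubic convergence. Its proof uses $\Lambda_k=O(f_k^\delta)$ in [9, (4.29)], and this fails under superlinear convergence when $\eta>0$ and $m(k)\ge1$. Old residuals relax a trust region, but they increase the damping of an LM step.

This leads to our question. *How does the order depend on the choice of windows, and how much of the loss can correction steps recover?*

Orders given by characteristic roots are classical for iterations with memory [12, 14]. Zhou et al. [16] use one previous gradient to reduce the regularization of Newton's method and raise its order near a nondegenerate minimizer. Average delays appear in linear and sublinear rate bounds for asynchronous iterations [7]. We know of no earlier sharp order for (1.2), and of no sharp superlinear order in terms of an average window.

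Our main results are as follows. The first two concern the method of [9] with $\eta>0$ and $\delta\in[1,2]$, and nonterminating runs that accumulate at a solution near which $J$ is Lipschitz and the error bound holds.

- Let $M=\limsup m(k)\ge2$, and let $\rho>1$ solve $\rho^{M+1}-\rho^M=3\delta$. Every run on every problem has Q-order at most $\rho$ and R-order at least $\rho$. For a constant window the R-order bound is attained. For $\delta=1$ and $M=10$ we have $\rho\approx1.27$.
- For $\delta=1$ we find the exact worst R-order for every average window in $[0,N/2]$. For all $\delta\in[1,2]$, R-order three is guaranteed if and only if the average window is zero.
- With a constant window $N$ and $s$ damped solves per iteration, no rational Krylov method has a dimension-independent order above the positive root of $t^{N+1}-t^N=s\delta$. For $N\ge2$, the method of [9] is therefore optimal in this class. For $\delta=1$, the least number of solves that gives R-order three in this sense is $2\cdot3^N$.

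Section 2 states the algorithm, with any number of steps and corrections. Section 3 proves convergence and a two-sided estimate for one iteration. Section 4 determines the orders, Section 5 gives numerical values, and Section 6 concludes.

## 2 Levenberg-Marquardt Method with Memory and Correction

Fix a *pattern* $\nu=(\nu_1,\dots,\nu_q)$ of positive integers. Put $s=\sum_i\nu_i$ and $\bar\nu=\max_i\nu_i$. An iteration consists of $q$ steps, of which the $i$th is corrected $\nu_i-1$ times.

**Algorithm 2.1.**

**Step 1** Choose $x_0$, $\mu_0\ge\mu>0$, $0<p_0\le p_1\le p_2<1$, $N\ge1$, $\eta\in(0,1]$ and $\delta\in(0,2]$. Set $k=0$ and $m(0)=0$.

**Step 2** If $J_k^TF_k=0$, stop. Otherwise compute $\lambda_k$ by (1.2) and set $y_{k,0}=x_k$. For $i=1,\dots,q$, start from $d=0$ and perform $\nu_i$ times the update

$$d\leftarrow(J_k^TJ_k+\lambda_kI)^{-1}\big(\lambda_kd-J_k^TF(y_{k,i-1})\big).$$

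Call the result $d_{k,i}$, and set $y_{k,i}=y_{k,i-1}+d_{k,i}$.

**Step 3** Compute $r_k=Ared_k/Pred_k$, where

$$Ared_k=f_k^2-\|F(y_{k,q})\|^2,\qquad Pred_k=\sum_{i=1}^q\Big(\|F(y_{k,i-1})\|^2-\|F(y_{k,i-1})+J_kd_{k,i}\|^2\Big).$$

Set $x_{k+1}=y_{k,q}$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.

**Step 4** Let $\mu_{k+1}$ be $4\mu_k$ if $r_k<p_1$, $\mu_k$ if $p_1\le r_k\le p_2$, and $\max\{\mu,\mu_k/4\}$ if $r_k>p_2$. Choose $m(k+1)$ subject to (1.3), increase $k$ by one and go to Step 2.

The method of [9] has $\nu=(1,2)$ and $\delta\in[1,2]$. With $m(k)\equiv0$, the patterns $(1)$, $(2)$ and $(1,\dots,1)$ give the steps of [5], [6] and [3, 4], respectively.

We omit the index $k$ and put

$$R=\lambda(JJ^T+\lambda I)^{-1},\qquad S_p=\sum_{j=1}^p\lambda^{j-1}(J^TJ+\lambda I)^{-j}J^T.$$

Then $d_i=-S_{\nu_i}F(y_{i-1})$. The singular value decomposition of $J$ gives

$$I-JS_p=R^p,\qquad \|S_pJ\|\le1,\qquad \|S_p\|\le p\min\Big\{\frac1{2\sqrt\lambda},\frac{\|J\|}\lambda\Big\}. \tag{2.1}$$

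Since $0\prec R\preceq I$, all terms of $Pred_k$ are nonnegative. The first term yields

$$Pred_k\ge F_k^T(I-R)F_k\ge\frac{\|J_k^TF_k\|^2}{\|J_k\|^2+\lambda_k}>0. \tag{2.2}$$

Thus $\{f_k\}$ is nonincreasing. With $\omega=\eta^N/(N+1)$ it follows that

$$\omega f_{k-m(k)}^\delta\le\Lambda_k\le f_{k-m(k)}^\delta. \tag{2.3}$$

**Remark 2.2.** Formula (1.2) uses the window in [9, (2.4)]. If the indices in [9, (2.2)] are read literally, a full window reaches back $N-1$ iterations. Theorem 4.2 below uses $\Lambda_k$ only through (2.3), so it then applies with $M=N-1$.

## 3 Convergence of Algorithm 2.1

**Assumption 3.1.** On a ball centered at $x^*\in X^*$, the Jacobian is Lipschitz continuous with constant $L_1$, $\|J(x)\|\le L_2$, and

$$\|F(x)\|\ge c\operatorname{dist}(x,X^*)\quad\text{with } c>0. \tag{3.1}$$

**Assumption 3.2.** Algorithm 2.1 does not terminate, and $x^*$ is an accumulation point of $\{x_k\}$.

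The letter $C$ denotes positive constants independent of $k$. We write $u_k\asymp v_k$ if $C^{-1}v_k\le u_k\le Cv_k$ for large $k$. The first lemma is essentially known (compare [1]); we include a short proof.

**Lemma 3.1.** *Let Assumption 3.1 hold. For $x$ near $x^*$, every singular value of $J(x)$ is at least $c/2$ or at most $L_1\|F(x)\|/c$.*

*Proof.* Let $\bar x$ be a solution nearest to $x$, and let $v$ be a unit vector orthogonal to $\ker J(\bar x)$. For small $t>0$ let $z_t$ be a solution nearest to $\bar x+tv$. Then $\|z_t-\bar x\|\le2t$, so $(z_t-\bar x)/t$ has a limit $u$ along some sequence $t\to0$. From $F(z_t)=F(\bar x)$ we get $J(\bar x)u=0$.

Divide $\|F(\bar x+tv)\|\ge c\|\bar x+tv-z_t\|$ by $t$ and pass to the limit. This gives $\|J(\bar x)v\|\ge c\|v-u\|\ge c$. Hence the nonzero singular values of $J(\bar x)$ are at least $c$. Those of $J(x)$ differ from those of $J(\bar x)$ by at most $L_1\|x-\bar x\|\le L_1\|F(x)\|/c$. □

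The next lemma measures the error of each step relative to that step's own residual. This makes a lower bound possible.

**Lemma 3.2.** *Let Assumption 3.1 hold. There is a ball $B$ centered at $x^*$ such that, whenever $x_k\in B\setminus X^*$, we have $J_k^TF_k\ne0$, $r_k>p_2$,*

$$f_k-f_{k+1}\ge\frac{f_k}{C(1+\lambda_k)},\qquad\|x_{k+1}-x_k\|\le C(f_k-f_{k+1}), \tag{3.2}$$

*and, with $t_+=\max\{t,0\}$,*

$$\prod_{i=1}^q\Big[\Big(\frac{\lambda_k}{L_2^2+\lambda_k}\Big)^{\nu_i}-Cf_k\Big]_+\le\frac{f_{k+1}}{f_k}\le C\prod_{i=1}^q\big(\lambda_k^{\nu_i}+f_k\big). \tag{3.3}$$

*Proof.* We omit $k$. For small $B$ we have $f\le1$, and so $\lambda\ge\mu\omega f^2$.

Suppose that $y=y_{i-1}$ satisfies $\|y-x\|\le Cf$, as it does for $i=1$. Then $\|F(y)\|\le Cf$. Let $\bar y$ be a solution nearest to $y$, and put $v=y-\bar y$. By (3.1), the segment $[\bar y,y]$ lies within $Cf$ of $x$. Therefore

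$$F(y)=Jv+w,\qquad\|v\|\le\|F(y)\|/c,\qquad\|w\|\le Cf\|F(y)\|. \tag{3.4}$$

By (2.1), $\|d_i\|\le\|v\|+\nu_i\|w\|/(2\sqrt\lambda)\le C\|F(y)\|$, and also $\|d_i\|\le C\|F(y)\|/\lambda$. Hence

$$\|d_i\|\le\frac{C\|F(y)\|}{1+\lambda}. \tag{3.5}$$

In particular $\|y_i-x\|\le Cf$, so these estimates hold for all $i\le q$ by induction. Lipschitz continuity of $J$ and (2.1) give

$$\|F(y_i)-R^{\nu_i}F(y)\|\le Cf\|d_i\|\le\frac{Cf\|F(y)\|}{1+\lambda}. \tag{3.6}$$

The singular values of $R^{\nu_i}J$ are $\sigma(\lambda/(\sigma^2+\lambda))^{\nu_i}$, where $\sigma$ runs over those of $J$. By Lemma 3.1 they are at most $C(\lambda^{\nu_i}+f)$. Using (3.4) and the smallest eigenvalue of $R$, we obtain

$$\Big(\frac\lambda{L_2^2+\lambda}\Big)^{\nu_i}\|F(y)\|\le\|R^{\nu_i}F(y)\|\le C(\lambda^{\nu_i}+f)\|F(y)\|.$$

Together with (3.6), this proves (3.3) once we know that the step is accepted.

For $y=x$, (3.4) gives $f^2\le\|J^TF\|f/c+Cf^3$. Thus $\|J^TF\|\ge cf/2$ for small $B$, and (2.2) yields $Pred\ge f^2/(C(1+\lambda))$. On the other hand, (3.6) gives

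$$|Ared-Pred|\le\sum_{i=1}^q\Big|\|F(y_i)\|^2-\|R^{\nu_i}F(y_{i-1})\|^2\Big|\le\frac{Cf^3}{1+\lambda}.$$

Hence $|r-1|\le Cf$, and $r>p_2$ for small $B$. Finally, $f_k-f_{k+1}\ge p_2Pred/(2f)$ gives the first inequality in (3.2). The second follows from the first and (3.5). □

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. Then $x_k\to x^*$ Q-superlinearly, $\|x_k-x^*\|\asymp f_k$, and $\lambda_k\asymp f_{k-m(k)}^\delta$. Moreover,*

$$f_{k+1}\asymp f_kf_{k-m(k)}^{s\delta}\quad\text{along any set of indices on which}\quad f_k=o\big(f_{k-m(k)}^{\bar\nu\delta}\big). \tag{3.7}$$

*Proof.* Choose $K$ such that $\|x_K-x^*\|+Cf_K$ is less than the radius of $B$, with $C$ from (3.2). Summing (3.2) shows that all later iterates remain in $B$ and form a Cauchy sequence. Its limit is $x^*$, and $f_k/L_2\le\|x_k-x^*\|\le Cf_k$ for $k\ge K$.

Since $r_k>p_2$ for $k\ge K$, eventually $\mu_k=\mu$. The remaining claims follow from (2.3) and (3.3). □

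## 4 Local Convergence Rate of Algorithm 2.1

Put $a_k=\log(1/f_k)$. By Theorem 3.3, the iterates and the residuals have the same Q-order and the same R-order [12], namely

$$O_Q=\liminf_{k\to\infty}\frac{a_{k+1}}{a_k},\qquad O_R=\liminf_{k\to\infty}a_k^{1/k}.$$

For a given sequence of windows define

$$G(a,b)=a+\sum_{i=1}^q\min\{a,\nu_i\delta b\},\qquad Z_0=1,\qquad Z_{k+1}=G(Z_k,Z_{k-m(k)}). \tag{4.1}$$

The map $G$ is positively homogeneous and nondecreasing in each argument.

### 4.1 The order in terms of the largest window

We first show that $Z_k$ describes the worst case exactly, for every sequence of windows.

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, $a_k\ge Z_k/C$ for large $k$. For the scalar function*

$$F(x)=x+\tfrac12\big(\sqrt{1+x^2}-1\big) \tag{4.2}$$

*and every sufficiently small $x_0>0$, both assumptions hold and $a_k\asymp Z_k$.*

*Proof.* With $\gamma=\sum_i\min\{1,\nu_i\delta\}>0$ we have

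$$G(a+t,b+t)\ge G(a,b)+(1+\gamma)t\qquad(t\ge0). \tag{4.3}$$

By (3.3) and Theorem 3.3, $a_{k+1}\ge G(a_k,a_{k-m(k)})-C$ for large $k$. By (4.3), $u_k=a_k-C/\gamma$ then satisfies $u_{k+1}\ge G(u_k,u_{k-m(k)})$. Since $u_k\to\infty$, we have $u_k\ge\alpha Z_k$ on some late block of $N+1$ consecutive indices, with $\alpha>0$. Induction extends this to all later indices.

The function (4.2) is convex, vanishes at $0$ and satisfies $1/2<F'<3/2$, so Assumption 3.1 holds. Let $x_k>0$ be small, and suppose $0<y_{k,i-1}\le x_k$. Put

$$\theta=\Big(\frac{\lambda_k}{J_k^2+\lambda_k}\Big)^{\nu_i},\qquad\kappa=\frac{F(y_{k,i-1})}{y_{k,i-1}J_k}.$$

Convexity gives $0<\kappa\le F_k/(x_kJ_k)=1-x_k/4+O(x_k^2)$. Hence

$$1>\frac{y_{k,i}}{y_{k,i-1}}=1-(1-\theta)\kappa\ge\max\{\theta,1-\kappa\}>0. \tag{4.4}$$

The iterates therefore remain in $(0,x_0]$, and Lemma 3.2 applies to all of them. In particular $\mu_k\le\mu_0$, so $\lambda_k$ is bounded and $f_k\to0$ by (3.2). Thus Assumption 3.2 holds.

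Now (4.4) gives $a_{k+1}\le G(a_k,a_{k-m(k)})+C$. By (4.3), $u_k=a_k+C/\gamma$ satisfies $u_{k+1}\le G(u_k,u_{k-m(k)})$, and induction gives $a_k=O(Z_k)$. □

For an integer $M\ge0$, let $\rho_M>1$ be the unique positive solution of

$$t=1+\sum_{i=1}^q\min\{1,\nu_i\delta t^{-M}\}. \tag{4.5}$$

If

$$\rho_M^M\ge\bar\nu\delta, \tag{4.6}$$

then $\rho_M$ is the positive root of $t^{M+1}-t^M=s\delta$.

Condition (4.6) holds for $\nu=(1,2)$ whenever $M\ge2$. Indeed, the positive root of $t^M(t-1)=3\delta\le6$ is then below $5/2$. It therefore satisfies $t^M>2\delta$ and solves (4.5).

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let $M=\limsup m(k)$.*

(1) *$O_R\ge\rho_M$. Equality holds for (4.2), with small $x_0>0$, if $m(k)=M$ for all large $k$.*

(2) *If (4.6) holds, then $O_Q\le\rho_M$. In particular, $O_Q<5/2$ whenever $\nu=(1,2)$ and $M\ge2$.*

(3) *Let $\nu=(1,2)$, $\delta<3/2$, and $m(k)=M\ge2$ for all large $k$. If $\limsup a_{k+1}/a_k\le3$, then $f_{k+1}\asymp f_kf_{k-M}^{3\delta}$ and $a_{k+1}/a_k\to\rho_M$.*

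*Proof.* (1) The sequence $\rho_M^k$ solves $z_{k+1}=G(z_k,z_{k-M})$. Since $Z_k$ increases, $Z_{k+1}\ge G(Z_k,Z_{k-M})$ for large $k$, with equality when $m(k)=M$. Induction gives $Z_k\ge\rho_M^k/C$, and $Z_k\asymp\rho_M^k$ if the window is eventually constant. Now apply Lemma 4.1.

(2) Suppose that $O_Q>t>\rho_M$. Then $a_k\ge t^Ma_{k-M}$ for large $k$.

First let $M\ge1$. Then $t^M>\bar\nu\delta$, so (3.7) applies along the infinite set $\{k:m(k)=M\}$. On this set,

$$a_{k+1}\le a_k+s\delta a_{k-M}+C\le(1+s\delta t^{-M})a_k+C.$$

Hence $O_Q\le1+s\delta t^{-M}\le\rho_M$, a contradiction.

For $M=0$ the same argument works when $\bar\nu\delta<1$. It does not cover the memoryless boundary case $M=0$, $\bar\nu\delta=1$. That case is excluded from assertion (2), and it is not used anywhere in this paper.

(3) For $i=1,2$ we have $a_{k-i}\ge a_{k-M}$ and $a_{k-i-M}\ge(3^{-i}-o(1))a_{k-M}$. Since $2\delta/3<1$, the inequality $a_{j+1}\ge G(a_j,a_{j-M})-C$ gives

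$$a_{k-i+1}-a_{k-i}\ge\big(3\delta\,3^{-i}-o(1)\big)a_{k-M}.$$

Adding these two inequalities yields $\liminf a_k/a_{k-M}\ge1+4\delta/3>2\delta$. Thus (3.7) holds for all large $k$, that is,

$$a_{k+1}=a_k+3\delta a_{k-M}+O(1).$$

The companion matrix $H$ of this recurrence is nonnegative and primitive, with Perron root $\rho_M>1$. Hence $\rho_M^{-k}H^k$ converges, and by variation of constants so does $\rho_M^{-k}a_k$. The limit is positive by the proof of (1). □

An exceptionally accurate step is followed by steps whose damping is far too large. The next result exploits this to show that no Q-order above one can be guaranteed.

**Theorem 4.3.** *Let $\nu=(1,2)$, $\delta\in[1,2]$ and $m(k)=\min\{k,N\}$. There are $x_0>0$ and $F:\mathbb R\to\mathbb R$, with $F(0)=0$, $F'$ Lipschitz and $1/2\le F'\le3/2$, such that $x_k\to0$ with $O_Q=1$ and $O_R=\infty$.*

*Proof.* We construct the sequence first and then the function. Suppose that $F(x)=x$ at all points visited, that $F'(x_k)=\sigma_k$, and that $r_k>p_2$ for all $k$. Then $\mu_k=\max\{\mu,4^{-k}\mu_0\}$ and

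$$y_{k,1}=h_1(\sigma_k)x_k,\qquad x_{k+1}=h_2(\sigma_k)y_{k,1},\qquad h_p(\sigma)=1-\frac1\sigma\Big[1-\Big(\frac{\lambda_k}{\sigma^2+\lambda_k}\Big)^p\Big].$$

We take these formulas as a definition. Let $x_0<1$ be so small that $\mu_0x_0\le1/4$ and $x_0\le\mu\omega/2$. The sequence will decrease, so $\lambda_k\le1/4$.

For $\sigma\in[1-2\lambda_k^2,1]$ we have $\sigma^2+\lambda_k\ge1$ and $0<h_1(\sigma)\le\lambda_k$. Also $h_2(1-2\lambda_k^2)<0<h_2(1)$. Hence a suitable $\sigma_k$ in this interval makes $x_{k+1}$ positive and as small as we please.

At the indices $k_l=l(N+1)$, $l\ge0$, use this freedom to ensure

$$0<h_2(\sigma_{k_l})\le1/4,\qquad a_{k_l+1}\ge9N(l+1)a_{k_l}.$$

At all other indices set $\sigma_k=1$.

For $k_l<k<k_{l+1}$ the window contains $k_l$, so $\lambda_k\ge\mu\omega x_{k_l}^2$. Therefore $x_{k+1}/x_k=(\lambda_k/(1+\lambda_k))^3\ge x_{k_l}^9$, and

$$a_{k_{l+1}}\le a_{k_l+1}+9Na_{k_l}\le\Big(1+\frac1{l+1}\Big)a_{k_l+1}. \tag{4.7}$$

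Thus $a_{k_l+2}/a_{k_l+1}\to1$, while $a_{k_l}\ge l!\,a_0$. This gives $O_Q=1$ and $O_R=\infty$.

The window at $k_{l+1}$ begins at $k_l+1$. By (4.7), $\lambda_{k_{l+1}}^2\le\mu_0^2x_{k_l+1}^2\le\mu_0^2x_{k_{l+1}}$. Also $\lambda_0^2\le\mu_0^2x_0$. Hence $|\sigma_{k_l}-1|\le2\mu_0^2x_{k_l}$ for every $l$.

Choose a smooth $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(0)=0$ and $\varphi'(0)=1$, and set

$$F(x)=x+\sum_{l\ge0}(\sigma_{k_l}-1)\,x_{k_l}\,\varphi\big(x/x_{k_l}-1\big).$$

Each point of $x_0,y_{0,1},x_1,y_{1,1},\dots$ is at most a quarter of the preceding one. So the summands have disjoint supports, and $F$ has the prescribed values and derivatives. Moreover, $|F''|\le2\mu_0^2\|\varphi''\|_\infty$ away from $0$, and $F'(x)\to1$ as $x\to0$. Thus $F'$ is Lipschitz, and $|F'-1|\le1/2$ for small $x_0$. Finally,

$$r_k\ge\frac{x_k^2-x_{k+1}^2}{x_k^2+y_{k,1}^2}\ge\frac{1-\lambda_k^2}{1+\lambda_k^2}>p_2$$

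for small $x_0$. Algorithm 2.1 therefore generates the constructed sequence. □

### 4.2 The order in terms of the average window

In this subsection $\nu=(1,2)$. Define the *average window*

$$\bar m=\limsup_{k\to\infty}\frac1k\sum_{j<k}m(j).$$

Let $g(\ell)=\ell^{-1}\log(3\ell)$ for integers $\ell\ge1$, and extend $g$ to $[1,\infty)$ by linear interpolation. For integers $j\ge2$ put

$$D_j=g(j-1)-g(j),\qquad\epsilon_j=\log\frac j{j-1}.$$

Since $jg(j)-(j-1)g(j-1)=\epsilon_j$, we have

$$g(j)=\epsilon_j+(j-1)D_j. \tag{4.8}$$

**Lemma 4.4.** *The sequence $D_j$ is positive and decreasing, so $g$ is decreasing and convex. For integers $j,\ell\ge2$ with $(j,\ell)\ne(2,3)$,*

$$\psi_\ell(j):=(\ell-j)D_j+\epsilon_\ell-\epsilon_j\ge-(j-\ell)_+D_\ell. \tag{4.9}$$

*In the remaining case, $\psi_3(2)>-D_4$.*

*Proof.* The function $t^{-1}\log(3t)$ decreases for $t\ge1$ and is convex for $t\ge2$. Together with $D_2\approx0.203>D_3\approx0.163$, this proves the first claim.

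For $j\ge\ell$, (4.9) holds because $D_j$ and $\epsilon_j$ decrease.

Let $3\le j<\ell$. Since $j\epsilon_j\le3\epsilon_3=\log(27/8)$, (4.8) gives

$$D_j=\frac{\log(3j)-j\epsilon_j}{j(j-1)}\ge\frac{\log(8j/9)}{j(j-1)}\ge\frac1{j^2-1}\ge\epsilon_j-\epsilon_{j+1}.$$

Here we used $\log(8j/9)\ge j/(j+1)$ for $j\ge3$. The sequence $\epsilon_j$ is convex, so $\epsilon_j-\epsilon_\ell\le(\ell-j)D_j$, as required.

Finally, $D_2=\frac12\log\frac32$. So $\psi_\ell(2)$ is convex in $\ell$ and vanishes at $\ell=2$ and $\ell=4$. It is therefore nonnegative for $\ell\ge4$. Also $\psi_3(2)\approx-0.085$, while $D_4\approx0.111$. □

The next lemma interprets $Z_k$ as a weighted count on an interval graph. Its model is the inequality of Sah, Sawhney, Stoner and Zhao [13, Theorem 1.7], which bounds the independence polynomial of a graph at $z>0$ from below by $\prod_v(1+(\deg v+1)z)^{1/(\deg v+1)}$. Lee and Seo [10] extended it to vertex-dependent $z$.

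The minimum in (4.1) creates two kinds of vertices, and those inequalities do not give the sharp constant here. On a single edge, [10] gives $\sqrt{35}$ where we need $6$. We follow the vertex deletion scheme of [13], with an arithmetic-geometric mean step as in [10]. We must, however, delete a vertex whose degree need not be maximal, and compensate with its second neighbours.

**Lemma 4.5.** *For $\nu=(1,2)$, $\delta=1$ and all windows satisfying (1.3),*

$$\log Z_k\ge k\,g\Big(1+\frac2k\sum_{j<k}m(j)\Big)\qquad(k\ge1).$$

*Proof.* **The graph.** On the vertices $0,\dots,k-1$, join $i<j$ if $i\ge j-m(j)$. There are $\sum_{j<k}m(j)$ edges. By (1.3), $j-m(j)$ is nondecreasing. Hence the earlier neighbours of a vertex form a clique, and so do its later neighbours. In particular, no vertex has three pairwise nonadjacent neighbours.

Call $j$ *capped* if $Z_j<2Z_{j-m(j)}$, and *ordinary* otherwise. Then

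$$Z_{j+1}=\begin{cases}Z_j+3Z_{j-m(j)},&j\text{ ordinary},\\ 2Z_j+Z_{j-m(j)},&j\text{ capped}.\end{cases} \tag{4.10}$$

No two capped vertices are adjacent. Indeed, if $i<j$ are adjacent and $i$ is capped, then $Z_j\ge Z_{i+1}>2Z_i\ge2Z_{j-m(j)}$.

Keep these types fixed, and let $U$ be any set of vertices. A *configuration* on $U$ declares each ordinary vertex *off* or *on*, and each capped vertex *off*, *on* or *marked*. The only constraint is that if a vertex is on, then all its earlier neighbours in $U$ are off. The weight of a configuration is $3^p$, where $p$ is the number of ordinary vertices that are on.

Let $Z(U)$ be the total weight. Conditioning on the last vertex reproduces (4.10), so $Z(\{0,\dots,j-1\})=Z_j$. Let $\ell_v$ be one plus the degree of $v$ in the graph induced on $U$. By convexity of $g$, it suffices to prove

$$\log Z(U)\ge\Phi(U):=\sum_{v\in U}g(\ell_v). \tag{4.11}$$

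**The induction.** We use induction on $|U|$. If $U$ has no edges, then $Z(U)\ge3^{|U|}$ and (4.11) holds. Otherwise some ordinary vertex has a neighbour.

Let $w$ have the largest degree among the ordinary vertices of $U$. Let $W$ be its set of neighbours in $U$, and put $\ell=\ell_w\ge2$ and $U'=U\setminus(W\cup\{w\})$. Count the configurations in which $w$ is off, and those in which $w$ is on and all of $W$ is off. This gives

$$Z(U)\ge Z(U\setminus\{w\})+3Z(U').$$

By concavity of the logarithm and the induction hypothesis,

$$\log Z(U)\ge\frac{\ell-1}\ell\big(\epsilon_\ell+\Phi(U\setminus\{w\})\big)+\frac1\ell\big(\log(3\ell)+\Phi(U')\big). \tag{4.12}$$

For $z\in U'$ let $e_z$ be the number of its neighbours in $W$. Then

$$\Phi(U\setminus\{w\})=\Phi(U)-g(\ell)+\sum_{v\in W}D_{\ell_v},\qquad\Phi(U')=\Phi(U)-g(\ell)-\sum_{v\in W}g(\ell_v)+E,$$

where

$$E=\sum_{z\in U'}\big(g(\ell_z-e_z)-g(\ell_z)\big)\ge\sum_{z\in U'}e_zD_{\ell_z}.$$

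Substitute these into (4.12), and use (4.8) and $|W|=\ell-1$. We obtain

$$\ell\big(\log Z(U)-\Phi(U)\big)\ge\sum_{v\in W}\psi_\ell(\ell_v)+E. \tag{4.13}$$

If $v\in W$ and $\ell_v>\ell$, then $v$ is capped and has at least $\ell_v-\ell$ neighbours $z\in U'$. These are ordinary, so $D_{\ell_z}\ge D_\ell$. Hence

$$E\ge D_\ell\sum_{v\in W}(\ell_v-\ell)_+.$$

By (4.9), the right side of (4.13) is nonnegative, except possibly when $\ell=3$ and $W=\{u,v\}$ with $\ell_u=2$. In that situation $v$ has exactly $\ell_v-2$ neighbours in $U'$, and there are three cases.

*Case 1: $\ell_v\ge3$ and $v$ is capped.* Then $E\ge(\ell_v-2)D_3$. By Lemma 4.4, the right side of (4.13) is at least $\psi_3(2)+D_3>0$.

*Case 2: $\ell_v\ge3$ and $v$ is ordinary.* Then $\ell_v=3$, and $v$ has one neighbour $z\in U'$. We claim that $\ell_z\le4$. This is clear if $z$ is ordinary. If $z$ is capped, its neighbours are ordinary and have degree at most two. Those other than $v$ are not adjacent to $v$, so they are pairwise adjacent, and there are at most two of them. This proves the claim. Hence $E\ge D_4$, and the right side of (4.13) is at least $\psi_3(2)+D_4>0$.

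*Case 3: $\ell_v=2$.* Then $\{u,w,v\}$ is a path and a connected component of $U$. Since $u$ and $v$ are not adjacent, we may assume $u<w<v$. Splitting according to the state of $w$, we find that the component has weight at least $9+6$ if $v$ is capped, and at least $12+3$ if $v$ is ordinary. Now $15>6\cdot9^{1/3}=e^{2g(2)+g(3)}$. Both sides of (4.11) are additive over components, so the induction hypothesis completes the proof. □

**Theorem 4.6.** *Let $\nu=(1,2)$ and $\delta\in[1,2]$.*

(1) *Under Assumptions 3.1 and 3.2, $O_R\ge\exp g(2\bar m+1)$.*

(2) *For $\delta=1$ and every value of $\bar m$ in $[0,N/2]$, equality holds for (4.2) with small $x_0>0$ and suitable windows. If $\ell=2\bar m+1$ is an integer, one can take $m(k)=k\bmod\ell$, and then $O_R=(3\ell)^{1/\ell}$.*

(3) *A sequence of windows guarantees $O_R\ge3$ for all runs satisfying Assumptions 3.1 and 3.2 if and only if $\bar m=0$.*

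*Proof.* (1) The numbers $Z_k$ are nondecreasing in $\delta$. Apply Lemmas 4.1 and 4.5.

(2) A block of windows $0,1,\dots,\ell-1$ that begins at index $k$ gives $Z_{k+j}=3jZ_k$ for $1\le j\le\ell$. It therefore adds $\ell g(\ell)$ to $\log Z$, and its average window is $(\ell-1)/2$.

Write $2\bar m+1=(1-\theta)\ell+\theta(\ell+1)$ with $\ell$ an integer and $0\le\theta<1$. Concatenate blocks of lengths $\ell$ and $\ell+1$ so that the longer ones cover a set of indices of density $\theta$, using none of them if $\theta=0$. These windows satisfy (1.3), have average $\bar m$, and give $k^{-1}\log Z_k\to g(2\bar m+1)$. Lemma 4.1 gives the claim.

(3) Sufficiency follows from (1), since $g(1)=\log3$. For necessity, note that $Z_{j+1}\le3Z_j$ always. If $m(j)\ge1$, then $Z_{j+1}\le2Z_j+2Z_{j-1}\le8Z_{j-1}$.

Let $n_k$ count the indices $j<k$ with $m(j)\ge1$, so that $n_k\ge N^{-1}\sum_{j<k}m(j)$. Then

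$$Z_k^2\le3Z_{k-1}Z_k=9\prod_{j=1}^{k-1}\frac{Z_{j+1}}{Z_{j-1}}\le9^k\Big(\frac89\Big)^{n_k}.$$

For (4.2) this gives $O_R\le3(8/9)^{\bar m/(2N)}$, which is less than $3$ if $\bar m>0$. □

### 4.3 Optimality of the correction steps

We now ask whether the $s$ solves could be used more effectively. Consider

$$F(x)=Ax,\qquad A=\operatorname{diag}(t_1,\dots,t_n),\qquad t_i=\frac32+\frac12\cos\frac{(2i-1)\pi}{2n}, \tag{4.14}$$

with $F_0=f_0n^{-1/2}(1,\dots,1)^T$ and $f_0>0$ fixed. Assumption 3.1 holds with $c=1$ and $L_2=2$ for every $n$.

Fix an integer $T$ and $\beta>0$. By a *rational Krylov method with $s$ solves and window $N$* we mean the following. The method starts from the vector $F_0$, keeps all vectors that it produces, and may form arbitrary linear combinations of them. In iteration $k$ it may multiply by $A$ at most $T$ times. It may also apply at most $s$ operators $(A^2+\lambda I)^{-1}$, with possibly different positive shifts satisfying

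$$\lambda\ge\beta\min\{1,f_{(k-N)_+}\}^\delta.$$

The vector $x_{k+1}-x_0$ must be among those produced.

A function evaluation costs one multiplication. The class thus contains Algorithm 2.1 with $m(k)=\min\{k,N\}$, as well as variants with momentum or subspace minimization. The proof below adapts the classical Chebyshev argument for Krylov methods; see [11].

**Theorem 4.7.** *Let $\hat\rho$ be the positive root of $t^{N+1}-t^N=s\delta$. Every such method satisfies, on (4.14),*

$$f_k\ge\exp(-C\hat\rho^{\,k})\qquad\text{whenever }(T+2s)k+1<n.$$

*The constant $C$ depends only on $s,T,N,\delta,\beta$ and $f_0$.*

*Proof.* Let $Q(t)=\prod(t^2+\lambda)$, where the product runs over all solves in the first $k$ iterations. Every vector produced so far has the form $P(A)Q(A)^{-1}F_0$ with $\deg P\le(T+2s)k$. Hence $F_k=\Pi(A)Q(A)^{-1}F_0$, where $\Pi(t)=Q(t)+tP(t)$. We have $\Pi(0)=Q(0)$ and $\deg\Pi\le d:=(T+2s)k+1<n$.

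Expand $\Pi(t)=\sum_{j\le d}c_j\mathcal T_j(2t-3)$ in Chebyshev polynomials. Discrete orthogonality gives

$$\frac1n\sum_i\Pi(t_i)^2=c_0^2+\frac12\sum_{j\ge1}c_j^2.$$

Since $|\mathcal T_j(-3)|\le6^j$, it follows that $|\Pi(0)|\le6^{d+1}\big(n^{-1}\sum_i\Pi(t_i)^2\big)^{1/2}$. Therefore

$$f_k\ge f_0\,6^{-d-1}\frac{Q(0)}{Q(2)}=f_0\,6^{-d-1}\prod\frac\lambda{4+\lambda}.$$

Taking logarithms and using the bound on the shifts, we obtain

$$(a_k)_+\le b_k:=C(k+1)+s\delta\sum_{j<k}\big(a_{(j-N)_+}\big)_+.$$

In the stated range, $u_k=b_k+C/(s\delta)$ thus satisfies $u_{k+1}\le u_k+s\delta u_{(k-N)_+}$. Induction gives $u_k=O(\hat\rho^{\,k})$, uniformly in $n$. □

**Remark 4.8.** Under (4.6) with $M=N$ we have $\hat\rho=\rho_N$, so Algorithm 2.1 attains this order. This includes the method of [9] for every $N\ge2$. In this regime the order depends on the pattern only through $s$, so a correction is worth as much as a step with a new function value.

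A dimension-independent R-order of three requires $s\delta\ge2\cdot3^N$. Conversely, $\nu=(p,p)$ with $p=\lceil3^N/\delta\rceil$ gives $\rho_N=3$ in (4.5). For $\delta=1$, the least sufficient number of solves is therefore $2\cdot3^N$.

## 5 Numerical Values

Table 1 lists the solutions of (4.5). By Theorem 4.2, these are the exact worst R-orders for a constant window $M$.

**Table 1:** The order $\rho_M$, rounded to two decimals.

| Pattern | $\delta$ | $M=0$ | $1$ | $2$ | $5$ | $9$ | $10$ |
|---|---|---|---|---|---|---|---|
| $(1)$ | 1 | 2 | 1.62 | 1.47 | 1.29 | 1.20 | 1.18 |
| $(1,1)$ | 1 | 3 | 2 | 1.70 | 1.39 | 1.26 | 1.24 |
| $(1,2)$ | 1 | 3 | 2.30 | 1.86 | 1.46 | 1.29 | 1.27 |
| $(1,2)$ | 2 | 3 | 2.73 | 2.22 | 1.59 | 1.36 | 1.33 |

The second and third rows show that, for $\delta=1$, the correction of [9] raises the order only when memory is present.

For $\nu=(1,2)$ and $\delta=1$, the constant window $5$ gives the order $1.46$. Restarting every $11$ iterations has the same average window and gives $33^{1/11}\approx1.37$, the smallest possible value. With the constant window $10$, order three would take $118098$ solves per iteration.

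These values do not conflict with the good performance reported in [9]. The term $\lambda_k^3$ in (3.3) contains the factor $\mu_k^3$, and those experiments start from $\mu_0=10^{-4}$. A run can thus reach its tolerance before the loss of order becomes visible.

## 6 Conclusions

Under a local error bound, the worst-case speed of an LM method with parameter (1.2) is given exactly by the recurrence (4.1). For the method of Huang and Ma with $\eta>0$, windows of length at least two, used infinitely often, exclude Q-cubic convergence of every nonterminating run to such a solution. For $\delta=1$, restarted windows are the slowest among all windows with a given average of at most $N/2$.

Additional solves repair the loss only at a cost exponential in the window. Changing the parameter is much cheaper. If $\Lambda_k$ is replaced by $\min\{\Lambda_k,Kf_k^\delta\}$ with a fixed $K\ge1$, the proofs of Section 3 give $\lambda_k\asymp f_k^\delta$. Then (3.3) yields $f_{k+1}=O(f_k^3)$ for $\nu=(1,2)$ and $\delta\in[1,2]$.
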